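# The Exact Local Minimax Risk for the Mean Function with Panel Count Data

Claude

*Autonomous unpublished manuscript*

## Summary

Lu, Zhang & Huang (2007) obtained the rate $n^{r/(1+2r)}$ for monotone spline estimators of a mean function from panel count data. We determine the asymptotic minimax risk itself, constant included. The visits are bounded in number and independent of the counting process, and their distribution is otherwise arbitrary. The risk is taken over local Sobolev classes of integer order $r\ge2$, centred at a function with positive derivative, and over processes with bounded fourth moments whose covariance is at most that of a mixed Poisson process. One monotone spline estimator, which is not told the smoothness, the overdispersion or the visit distribution, attains this risk whenever the root-$n$ rate is impossible, and attains the root-$n$ rate otherwise. It also has the rate of Lu et al. under weaker conditions than theirs. For two types of visit distribution with regular densities we find the constant in closed form. In the second, where visits can be arbitrarily close, the rate is $(n\log n)^{r/(1+2r)}$ and the constant does not depend on the overdispersion.

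*Some key words:* Adaptive estimation; Counting process; Minimax risk; Mixed Poisson process; Monotone polynomial splines; Pinsker constant.

## 1 Introduction

This article asks how accurately the mean function of a counting process can be estimated from panel count data. Such data record the cumulative number of events at a few visits, whose number and timing differ between subjects. In a trial of treatments for recurrent tumours, for example, one learns how many tumours have appeared since the last examination, but not when they appeared.

Sun & Kalbfleisch (1995) estimated the mean function by isotonic regression, and Wellner & Zhang (2000) studied pseudolikelihood and likelihood estimators under a Poisson working model. Lu et al. (2007) maximised the same criteria over the monotone splines of Ramsay (1988). Their Theorem 2 gives the rate $n^{r/(1+2r)}$ in probability when the smoothness $r$ is known, the counts have an exponential moment, the visits stay away from the origin and, for the likelihood estimator, successive visits are separated. Later work added covariates (Lu et al., 2009), working covariances for overdispersion (Hua & Zhang, 2012) and asymptotic normality of functionals (Zhao & Zhang, 2017). For the function itself these papers give rates, and a rate cannot tell whether an estimator wastes a fixed proportion of the sample.

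Exact constants originate with Pinsker (1980). They were obtained for regression by Nussbaum (1985), Golubev & Nussbaum (1990) and Efromovich (1996), and for current status data by Efromovich (2021). In these problems a subject is observed at one point, and the design is regular. For general random linear observations with Gaussian noise, Pathak et al. (2024) characterised the minimax risk up to a constant factor, using a trace functional of the kind employed below. In interval censoring, close inspections are known to gain a logarithmic factor (Birgé, 1999; Groeneboom & Ketelaars, 2011). We know of no exact constant for panel counts with repeated visits. There the counts are dependent, their covariance involves the unknown function, and the information and the loss need not have a common eigenbasis.

Our result has two parts. (i) For every visit distribution with a bounded number of visits, we identify the local minimax risk up to a factor tending to one, over processes whose covariance is at most mixed Poisson. (ii) We construct one monotone spline estimator that attains this risk whenever it is of larger order than $1/n$. The estimator is not one of those of Lu et al. (2007), and we make no claim about the constants of theirs.

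Section 2 defines the estimator, § 3 states the theorems, § 4 evaluates the risk in examples and § 5 discusses limitations. The Appendix contains the proofs.

## 2 A Monotone Spline Estimator of the Mean Function

Scale time to $[0,1]$, and let $\mathbb N$ be a counting process with $\mathbb N(0)=0$ and mean function $\Lambda$. A subject is seen at $T=(T_1,\dots,T_K)$, where $0=T_0<T_1<\dots<T_K\le1$. We call the law of $(K,T)$ the *visit scheme*. The data are $n$ independent copies of $(K,T,\mathbb N(T))$.

For a function $h$, write $h(T)$ for its vector of values at the visits, and $\Delta_jh=h(T_j)-h(T_{j-1})$. Define the quadratic forms
$$W_T(h)=\sum_{j=1}^Kh(T_j)^2,\qquad Q_T(h)=\sum_{j=1}^K\frac{(\Delta_jh)^2}{T_j-T_{j-1}}.$$
Omitting the subscript $T$ denotes expectation over $T$. For a quadratic form $F$ and a finite family $e=(e_1,\dots,e_p)$ of functions, $F[e]$ is the Gram matrix $\{F(e_j,e_k)\}$. For an integer $r\ge2$, let $\mathcal H_r$ be the Sobolev space of functions with $h(0)=0$ and norm
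$$\|h\|_{(r)}^2=\sum_{j=1}^{r-1}h^{(j)}(0)^2+\int_0^1(h^{(r)})^2 .$$

Suppose that $\Lambda'$ is continuous and positive, and let $\theta,\kappa\ge0$. Let $V_{\Lambda,\theta,\kappa}(T)$ be the covariance matrix of a cumulative count vector whose increments have covariance
$$\operatorname{diag}(z_j+\kappa z_j^2)+\theta zz^{\top},\qquad z_j=\Delta_j\Lambda. \tag{1}$$
The case $\kappa=0$ is the covariance of a mixed Poisson process with frailty variance $\theta$.

Fix a list of tuples $(r,L,\Lambda_*,V)$ in which each of the following occurs infinitely often. The integer $r$ is at least 2, $L>0$ is rational, and $\Lambda_*$ is a polynomial with rational coefficients and $\Lambda_*(0)=0$. The working covariance $V$ is either $\phi\,\mathrm{Id}$ or, if $\Lambda_*'>0$ on $[0,1]$, $\phi V_{\Lambda_*,\theta,\kappa}$, with rational $\phi>0$ and $\theta,\kappa\ge0$.

*Step 1: splitting the sample.* Let $n_0=\lceil n^{1/2}\rceil$, $m_n=\lceil\log n\rceil$ and $\mathsf p=(t,t^2,\dots,t^{m_n})$. With $\bar W$ and $\bar Q$ the averages of $W_T$ and $Q_T$ over the first $n_0$ subjects, put
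$$\hat v=\operatorname{tr}\{\bar W[\mathsf p](m_n^{-1}\mathrm{Id}+\bar Q[\mathsf p])^{-1}\},\qquad n_2=\lceil n/(2+\hat v^{1/2})\rceil,\qquad n_1=n-n_0-n_2 .$$
The next $n_1$ subjects are used for training and the last $n_2$ for validation.

*Step 2: fitting.* Stack the training times and counts into vectors $\mathbf T$ and $Y$. For the $k$th tuple, let $\mathbf V$ be the block diagonal working covariance and let $\Omega$ be the matrix of the reproducing kernel of $\mathcal H_r$ at $\mathbf T$. Let the square matrix $S$ minimise the strictly convex function
$$L^2\lambda_{\max}\{(S-\mathrm{Id})\Omega(S-\mathrm{Id})^{\top}\}+\operatorname{tr}(S\mathbf VS^{\top}), \tag{2}$$
and put $\tilde Y=\Lambda_*(\mathbf T)+S\{Y-\Lambda_*(\mathbf T)\}$. This is a minimax linear smoother in the sense of Speckman (1985).

Let $\mathcal S_{n,k}$ consist of the nonnegative combinations of quadratic I-splines with knots $j/n_0$ whose $\mathcal H_2$ norm is at most $k$. The derivatives of these splines are nonnegative, continuous and piecewise linear. Define $\hat\Lambda^{(k)}$ to minimise $|f(\mathbf T)-\tilde Y|^2$ over $f\in\mathcal S_{n,k}$, with ties broken by least norm.

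*Step 3: selection.* Set $\hat\Lambda_n=\hat\Lambda^{(\hat k)}$, where $\hat k$ minimises over $k\le n$ the sum of $k^6$ and the residual sum of squares of $\hat\Lambda^{(k)}$ on the validation counts. Penalised hold-out selection is a standard device; see Wegkamp (2003).

## 3 Asymptotic Results

We use the metric of Wellner & Zhang (2000),
$$d^2(\Lambda_1,\Lambda_2)=\int(\Lambda_1-\Lambda_2)^2d\mu=W(\Lambda_1-\Lambda_2),\qquad \mu(\cdot)=E\sum_{j=1}^K1(T_j\in\cdot),$$
and the following conditions.

*Condition 1.* The pair $(K,T)$ is independent of $\mathbb N$, and $1\le K\le M_0$.

*Condition 2.* $E\,\mathbb N(1)^4\le B$.

*Condition 3.* The function $\Lambda_0$ belongs to $\mathcal H_r$ for an integer $r\ge2$, and $\Lambda_0'>0$ on $[0,1]$.

**Theorem 1** (*Rate of convergence*). *Suppose that Conditions 1 and 2 hold, and that the mean function agrees at the visit times with a nondecreasing $\Lambda$ satisfying $\|\Lambda\|_{(r)}\le L$ for an integer $r\ge2$. Then*
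$$E\,d^2(\hat\Lambda_n,\Lambda)\le Cn^{-2r/(1+2r)}$$
*for $n\ge C$, where $C$ depends only on $r,L,M_0$ and $B$.*

The conditions of Lu et al. (2007) imply these hypotheses when their smoothness condition is read as in their proof, with a Lipschitz $(r-1)$th derivative. Indeed, their mean function has positive value and slope at the left end of the observation interval, so it extends smoothly and monotonically to the origin.

For the main result fix $\Lambda_0$, $L>0$ and $\theta,\kappa\ge0$. Let $\mathcal P_\delta$ be the set of laws of counting processes that satisfy Condition 2 and
$$\|\Lambda-\Lambda_0\|_{(r)}\le L,\qquad \|\Lambda'-\Lambda_0'\|_\infty\le\delta,\qquad \operatorname{cov}\{\mathbb N(T)\mid T\}\preceq V_{\Lambda,\theta,\kappa}(T).$$
We take $\delta$ small, and $B$ larger than the fourth moment at time 1 of the gamma-mixed Poisson process with mean $\Lambda_0$ and frailty variance $\theta$. Localisation is needed because the constant depends on $\Lambda_0$. Put
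$$\mathcal R_n^*(\delta)=\inf_{\tilde\Lambda}\sup_{\mathcal P_\delta}E\,d^2(\tilde\Lambda,\Lambda),\qquad \hat{\mathcal R}_n(\delta)=\sup_{\mathcal P_\delta}E\,d^2(\hat\Lambda_n,\Lambda).$$
The infimum is over all estimators, including those that use the visit scheme and the parameters of the class.

Let $V_0=V_{\Lambda_0,\theta,\kappa}$ and $\mathcal I_T(h)=h(T)^{\top}V_0(T)^{-1}h(T)$. When $\kappa=0$,
$$\mathcal I(h)=E\left\{\sum_{j=1}^K\frac{(\Delta_jh)^2}{\Delta_j\Lambda_0}-\frac{\theta h(T_K)^2}{1+\theta\Lambda_0(T_K)}\right\}. \tag{3}$$
Define
$$R_n=\sup\Big[\operatorname{tr}\{W[e](\mathrm{Id}+n\mathcal I[e])^{-1}\}:\ \sum_k\|e_k\|_{(r)}^2\le L^2\Big], \tag{4}$$
the supremum being over finite families in $\mathcal H_r$. The sequence $nR_n$ is positive and nondecreasing. Write $a_n(\delta)\approx b_n$ if $\lim_{\delta\to0}\limsup_{n}|a_n(\delta)/b_n-1|=0$.

**Theorem 2** (*Exact minimax risk*). *Suppose that Conditions 1 and 3 hold and $\kappa=0$.*

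(a) *For every visit scheme, $\mathcal R_n^*(\delta)\approx R_n$.*

(b) *If $nR_n\to\infty$, then $\hat{\mathcal R}_n(\delta)\approx R_n$. Otherwise $\hat{\mathcal R}_n(\delta)=O(1/n)$ for all small $\delta$.*

(c) *If $\mu$ has a nonzero absolutely continuous part, then $nR_n\to\infty$.*

The scheme in Theorem 2 may be discrete, singular or arbitrarily clustered. A closed form for $R_n$ requires more structure.

*Condition 4.* For some $0\le\sigma<1$, $\mu$ is carried by $[\sigma,1]$, where it has a piecewise continuous density $w$ bounded away from zero. The measure $E\sum_{j\ge2}1\{(T_{j-1},T_j)\in\cdot\}$ has a bounded density $g(s,t)$, which we extend symmetrically to $[\sigma,1]^2$.

Piecewise continuity here means continuity apart from finitely many jumps, with finite one-sided limits. Let $f_{\rm first}$ and $f_{\rm last}$ be the densities of $T_1$ and $T_K$.

**Theorem 3** (*Explicit constants*). *Suppose that Conditions 1, 3 and 4 hold, together with one of the following.*

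(i) *Separated visits: $\sigma>0$, $\kappa=0$, $g$ vanishes in a neighbourhood of the diagonal, and*
$$J(t)=\frac{f_{\rm first}(t)}{\Lambda_0(t)}+\int_\sigma^1\frac{g(s,t)\,ds}{|\Lambda_0(t)-\Lambda_0(s)|}-\frac{\theta f_{\rm last}(t)}{1+\theta\Lambda_0(t)}$$
*is piecewise continuous. Put $n_*=n$.*

(ii) *Nonseparated visits: $g$ is continuous and $g(t,t)>0$ on $[\sigma,1]$, and $\theta,\kappa\ge0$ are arbitrary. Put $n_*=n\log n$ and*
$$J(t)=\frac{2g(t,t)}{(2r+1)\Lambda_0'(t)}.$$

*Then both $\mathcal R_n^*(\delta)$ and $\hat{\mathcal R}_n(\delta)$ are, in the sense of $\approx$, equal to*
$$\{(2r+1)L^2\}^{1/(2r+1)}\left\{\frac{r}{\pi(r+1)\,n_*}\int_\sigma^1\frac{w(t)^{1+1/(2r)}}{J(t)}\,dt\right\}^{2r/(2r+1)}. \tag{5}$$

Case (ii) reaches well beyond mixed Poisson processes. Suppose that the covariance measure of $d\mathbb N$ is $d\Lambda$ on the diagonal plus a density bounded in absolute value by $c$. By the Cauchy–Schwarz inequality, the covariance restriction then holds with $\kappa=cM_0/\min(\Lambda')^2$. Dependence of this kind has no first-order effect on the minimax risk.

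## 4 Examples

### 4.1 The simulation design of Lu et al. (2007)

In this design $K$ is uniform on $\{1,\dots,6\}$ and the visits are uniform order statistics; we ignore their rounding. After rescaling, $\Lambda_0(t)=20t$. The Poisson simulation has $\theta=0$ and the mixed Poisson simulation has $\theta=0.02$. The visits are neither separated nor bounded away from zero, so the theorem of Lu et al. does not apply.

Theorem 3(ii) does apply, with $w=7/2$ and $g(s,t)=E\{K(K-1)(1-|t-s|)^{K-2}\}$, so that $g(t,t)=35/3$. For $r=2$ and either value of $\theta$, the risk (5) is
$$(35L^2/2)^{1/5}\{10/(\pi n\log n)\}^{4/5}.$$

### 4.2 One visit, and a fixed schedule

If $K=1$ in Theorem 3(i), the integral in (5) is $\int w^{1/(2r)}(\Lambda_0+\theta\Lambda_0^2)$, the familiar expression for heteroscedastic regression. If every subject attends the same visits $t_1,\dots,t_K$ and $\kappa=0$, then $nR_n\to\sum_j\{\Lambda_0(t_j)+\theta\Lambda_0(t_j)^2\}$, the total variance of the counts. Formula (4) thus covers parametric and nonparametric efficiency bounds together.

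## 5 Discussion

The estimator is designed to prove that the bound can be attained adaptively. Each fit needs only two convex programmes, but the list and the penalty $k^6$ are not meant for moderate samples, and we have not studied finite-sample performance.

When $nR_n$ is bounded, we prove only the rate for $\hat\Lambda_n$. The constant in Theorem 2(a) is then attained by an estimator that uses the visit scheme and the centre of the class. Exact constants for unbounded numbers of visits, for informative visits, and for general covariance structures outside Theorem 3(ii) are not treated here.

## Appendix

The letters $A\ge1$ and $C$ denote constants that do not depend on $n$. For a working covariance $V$, put $\mathcal I_T^V(h)=h(T)^{\top}V(T)^{-1}h(T)$.

The Cauchy–Schwarz inequality gives $W_T\le M_0Q_T$ and $Q_T(h)\le\int h'^2$. It also shows that (1) lies between $\operatorname{diag}(z)$ and $\{1+(\theta+\kappa)\Lambda(1)\}\operatorname{diag}(z)$. Hence, for $V_0$ and for each listed $V$, there is an $A$ with
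$$A^{-1}Q_T\le\mathcal I_T\le AQ_T,\qquad A^{-1}W_T(h)\le\mathcal I_T^V(h)\le A\int h'^2. \tag{A.1}$$
In the same way, if $\|\Lambda'-\Lambda_0'\|_\infty+|\theta'-\theta|+|\kappa'-\kappa|\le\eta$ with $\eta$ small, then for all $T$
$$(1-C\eta)V_0\preceq V_{\Lambda,\theta',\kappa'}\preceq(1+C\eta)V_0. \tag{A.2}$$
The subspace $H_m=\{h\in\mathcal H_2:h'(j/m)=0,\ 0\le j<m\}$ has codimension $m$, and on it
$$\int h'^2\le m^{-2}\|h\|_{(2)}^2,\qquad \|h'\|_\infty^2\le m^{-1}\|h\|_{(2)}^2. \tag{A.3}$$
On all of $\mathcal H_r$ we have $\|h'\|_\infty\le2^{1/2}\|h\|_{(2)}\le C\|h\|_{(r)}$.

For nonnegative forms $D$ and $F$, let
$$\Psi(e;D,F)=\operatorname{tr}\{D[e](\mathrm{Id}+F[e])^{-1}\}.$$
Let $\Phi_H(D,F,L)$ be its supremum over finite families in a subspace $H\subset\mathcal H_r$ with $\sum\|e_k\|_{(r)}^2\le L^2$. We omit $H$ when it is $\mathcal H_r$. Rescaling the family gives
$$nR_n=\Phi(nW,n\mathcal I,L)=\Phi(W,\mathcal I,n^{1/2}L)\ \uparrow\ v_\infty:=\sup_e\Psi(e;W,\mathcal I), \tag{A.4}$$
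where the last supremum has no norm restriction. Both $\Psi$ and $\sum\|e_k\|_{(r)}^2$ are unchanged by orthogonal transformations of the family.

**Lemma A1.** (a) *The functional $\Phi_H$ increases with $D$ and decreases with $F$. For $a>0$ and $b,c\ge1$, $\Phi_H(aD,F/b,cL)\le abc^2\Phi_H(D,F,L)$.*

(b) *For $c\ge0$, $\Phi_H(D+c\|\cdot\|_{(r)}^2,F,L)\le\Phi_H(D,F,L)+cL^2$.*

*Suppose further that $D\le aF$ on $H$.*

(c) *For $c\ge0$, $\Phi_H(D,F,L)\le\Phi_H(D,F+c\|\cdot\|_{(r)}^2,L)+acL^2$.*

(d) *Deleting $m$ members of a family lowers $\Psi$ by at most $am$. If $H'\subset H$ has codimension at most $m$, then $\Phi_H\le\Phi_{H'}+am$.*

*Proof.* Parts (a) and (b) follow because matrix inversion reverses order. Put $P=\mathrm{Id}+F[e]$, so that $D[e]\preceq aP$.

For (c), let $U$ be $c$ times the Gram matrix of $e$ in $\mathcal H_r$. Then $P^{-1}-(P+U)^{-1}\preceq P^{-1}UP^{-1}$. The decrease in $\Psi$ is therefore at most $a\operatorname{tr}(UP^{-1})\le acL^2$.

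For (d), let $P_{11}$ be the block of retained members. The matrix $U=P^{-1}-\operatorname{diag}(P_{11}^{-1},0)$ is nonnegative definite, and $\operatorname{tr}(D[e]U)\le a\operatorname{tr}(PU)=am$. Finally, an orthogonal transformation places all but at most $m$ members of any family in $H'$. $\square$

The next lemma uses the ridge normalisation familiar from kernel regression (Caponnetto & De Vito, 2007). Its remainder must stay bounded, since $nR_n$ may diverge very slowly.

**Lemma A2.** *Let $F_1,\dots,F_n$ be independent copies of a random nonnegative form $F_T$ on $\mathcal H_2$, with rank at most $M_0$, mean $F$, and $F_T(h)\le A\int h'^2$. For each $0<\epsilon<1$ there is a random variable $\zeta$, with $E\zeta\le C(A,M_0,\epsilon)$, such that*
$$\Big|\sum_iF_i(h)-nF(h)\Big|\le\epsilon nF(h)+\zeta\|h\|_{(2)}^2\qquad(h\in\mathcal H_2).$$

*Proof.* Regard the forms as operators on $\mathcal H_2$. Then $\operatorname{tr}F_T\le2AM_0$, and by (A.3) the trace of $F_T$ over $H_m$ is at most $AM_0/m^2$. For $c\ge1$ put $U=(c+nF)^{-1/2}$ and $\ell=\operatorname{tr}(UF_TU)$, so that $\ell\le C/c$.

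For $u>0$, let $x=n\operatorname{pr}(\ell>u)/c$ and $F^u=E\{F_T1(\ell>u)\}\preceq F$. Then
$$cxu\le\operatorname{tr}\{nF^u(c+nF)^{-1}\}\le\operatorname{tr}\{nF^u(c+nF^u)^{-1}\}.$$
The last operator is dominated both by the identity and by $nF^u/c$. Its trace is therefore at most $2AM_0x$. Splitting the trace over $H_m^\perp$ and $H_m$ shows that it is also at most $m+AM_0x/m^2$. Use the first bound when $x<1$, and the second with $m=\lceil x^{1/3}\rceil$ otherwise. In both cases $cxu\le Cx^{1/3}$, so
$$n\operatorname{pr}(\ell>u)\le Cc^{-1/2}u^{-3/2}.$$
Integration over $0<u\le C/c$ gives $nE\ell^2\le C/c$, and hence $nE\ell^4\le C/c^3$.

Let $Z_c=\sum_iU(F_i-F)U$. The Hilbert–Schmidt norm of $UF_TU$ is at most $\ell$. Expanding the fourth power of that norm gives
$$E\|Z_c\|_{\rm HS}^4\le3(nE\ell^2)^2+16nE\ell^4\le C/c^2 .$$
Take $\zeta$ to be the least $c\in\{1,2,4,\dots\}$ with $\|Z_c\|_{\rm HS}\le\epsilon$. The asserted inequality holds, and $\operatorname{pr}(\zeta>2^j)\le C\epsilon^{-4}4^{-j}$. $\square$

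**Lemma A3.** *Assume Conditions 1 and 2, and fix a listed tuple $(r,L,\Lambda_*,V)$ and $\epsilon>0$. Suppose that $E\{\mathbb N(T)\mid T\}=\Lambda(T)$ with $\Lambda$ nondecreasing, that $\|\Lambda-\Lambda_*\|_{(r)}\le L$, and that $\operatorname{cov}\{\mathbb N(T)\mid T\}\preceq V(T)$. Then, for $n\ge C$,*
$$E\,d^2(\hat\Lambda_n,\Lambda)\le(1+\epsilon)E(n/n_1)\,\Phi(W,n\mathcal I^V,L)+CE(1/n_2),$$
*where $C$ depends only on the tuple, $\epsilon$, $M_0$ and $B$.*

*Proof.* Condition on the first $n_0$ subjects, and take $n$ large enough that $n_1\ge n/3$. Choose a position $k$ of the tuple that exceeds $\|\Lambda\|_{(2)}$ for all permitted $\Lambda$, and take $n\ge k$. Let $\hat W$ and $\hat{\mathcal I}$ be the sums of $W_T$ and $\mathcal I_T^V$ over the training sample.

*The linear fit.* We use the duality between linear minimax and Bayes estimation; see Pilz (1986). Let $Xh=h(\mathbf T)$, so that $\Omega=XX^*$. Given $\mathbf T$, the expectation of $|\tilde Y-\Lambda(\mathbf T)|^2$ is at most the minimum of (2). The function (2) is the maximum of
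$$\operatorname{tr}\{(S-\mathrm{Id})X\Gamma X^*(S-\mathrm{Id})^{\top}+S\mathbf VS^{\top}\}$$
over nonnegative operators $\Gamma$ on the range of $X^*$ with $\operatorname{tr}\Gamma\le L^2$. This expression is convex in $S$ and affine in $\Gamma$, and $\Gamma$ ranges over a compact convex set. The minimum and maximum may therefore be interchanged (Sion, 1958).

Write $\Gamma=\sum e_j\otimes e_j$, and let $U$ have columns $Xe_j$. The minimum over $S$ is attained at $UU^{\top}(UU^{\top}+\mathbf V)^{-1}$ and equals
$$\operatorname{tr}\{U^{\top}U(\mathrm{Id}+U^{\top}\mathbf V^{-1}U)^{-1}\}=\Psi(e;\hat W,\hat{\mathcal I}).$$
The conditional risk is thus at most $\Phi(\hat W,\hat{\mathcal I},L)$.

Apply Lemma A2 to both forms. For some $\zeta$ with $E\zeta\le C$,
$$\hat W\le(1+\epsilon)n_1W+\zeta\|\cdot\|_{(r)}^2,\qquad \hat{\mathcal I}+\zeta\|\cdot\|_{(r)}^2\ge(1-\epsilon)n_1\mathcal I^V.$$
Since $\hat W\le A\hat{\mathcal I}$, parts (c), (b) and (a) of Lemma A1 and the rescaling in (A.4) give
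$$E|\tilde Y-\Lambda(\mathbf T)|^2\le\frac{1+\epsilon}{1-\epsilon}\,n\,\Phi(W,n\mathcal I^V,L)+C. \tag{A.5}$$

*The monotone spline.* Let $f(0)=0$, and let $f'$ interpolate $\Lambda'$ linearly between the knots. Then $f''$ is the average of $\Lambda''$ on each knot interval. It follows that $f\in\mathcal S_{n,k}$ and $\|f-\Lambda\|_\infty\le k/n_0$, so $|f(\mathbf T)-\Lambda(\mathbf T)|\le kM_0^{1/2}$. Projection on a convex set is a contraction, and therefore
$$|\hat\Lambda^{(k)}(\mathbf T)-\Lambda(\mathbf T)|\le|\tilde Y-\Lambda(\mathbf T)|+2kM_0^{1/2}.$$
Put $d_j=d(\hat\Lambda^{(j)},\Lambda)$. Since $\|\hat\Lambda^{(k)}-\Lambda\|_{(2)}\le2k$, Lemma A2 gives $(1-\epsilon)n_1d_k^2\le\hat W(\hat\Lambda^{(k)}-\Lambda)+4k^2\zeta$. With (A.5) and $(a+b)^2\le(1+\epsilon)a^2+(1+1/\epsilon)b^2$, this yields
$$n_1Ed_k^2\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2n\,\Phi(W,n\mathcal I^V,L)+C. \tag{A.6}$$

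*The selection.* Now condition also on the training sample. Let $h_j=\hat\Lambda^{(j)}-\Lambda$, so that $\|h_j\|_\infty\le Cj$. The excess squared error of the $j$th fit on one validation subject is
$$\xi_j=|h_j(T)|^2-2h_j(T)^{\top}\{\mathbb N(T)-\Lambda(T)\}.$$
By Conditions 1 and 2, $E\xi_j=d_j^2$, $E\xi_j^2\le Cj^2d_j^2$ and $E\xi_j^4\le Cj^6d_j^2$.

Put $x_j=n_2d_j^2$, and let $U_j$ be the centred sum of $\xi_j$ over the validation sample. Then $EU_j^4\le C(j^4x_j^2+j^6x_j)$. The variable $Z=\sum_{j\le n}(|U_j|-\epsilon x_j-j^6)_+$ therefore satisfies
$$EZ\le\sum_j\frac{EU_j^4}{(\epsilon x_j+j^6)^3}\le C\epsilon^{-2}\sum_jj^{-2}.$$
By the definition of $\hat k$, we have $(1-\epsilon)x_{\hat k}\le x_k+U_k+k^6+Z$. Take expectations, use (A.6) and redefine $\epsilon$. $\square$

*Proof of Theorem 1.* Use a tuple with $\Lambda_*=0$, a rational radius at least $L$, and $V=\phi\,\mathrm{Id}$ with $\phi\ge M_0B^{1/2}$. Following Birman & Solomyak (1967), divide $[0,1]$ into at most $2m$ intervals of length at most $1/m$ whose interiors have $\mu$-measure at most $M_0/m$. The points $j/m$ together with the quantiles of $\mu$ provide such a division.

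The functions that vanish with their first $r-1$ derivatives at all endpoints form a subspace of codimension at most $r(2m+1)$. On it, Taylor's formula gives $W(h)\le M_0m^{-2r}\|h\|_{(r)}^2$. By Lemma A1(d), the value of $\Phi$ in Lemma A3 is at most $C(m/n+m^{-2r})$. Take $m=\lceil n^{1/(1+2r)}\rceil$. Since $\bar W\le M_0\bar Q$, we have $\hat v\le M_0m_n$ and $1/n_2\le C(\log n)^{1/2}/n$. Lemma A3 completes the proof. $\square$

*Proof of Theorem 2.* There are five steps. The first two are valid for every $\kappa\ge0$.

*Step 1: the size of the validation sample.* The population version of $\hat v$ is $v_n=\Psi(m_n^{1/2}\mathsf p;W,Q)$. The entries of $W_T[\mathsf p]$ and $Q_T[\mathsf p]$ are at most $Cm_n$, and the inverses involved have norm at most $m_n$. The resolvent identity gives $E|\hat v-v_n|\le Cm_n^Cn_0^{-1/2}\to0$.

The squared norms of the members of $m_n^{1/2}\mathsf p$ sum to at most $Cm_n^{2r+2}$, which is less than $nL^2$ for large $n$. By (A.1) and (A.4), $v_n\le AnR_n$. Hence
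$$E(1/n_2)\le C\{1+(nR_n)^{1/2}\}/n. \tag{A.7}$$

Suppose that $v_\infty=\infty$. By (A.1) and the density of polynomials, $\Psi(e;W,Q)$ is unbounded over polynomial families. For large $n$, a fixed such family can be written as $e=\mathsf pU$ with $\|U\|^2\le m_n$. For every vector $x$,
$$x^{\top}U(\mathrm{Id}+Q[e])^{-1}U^{\top}x=\sup_y\{2x^{\top}Uy-|y|^2-(Uy)^{\top}Q[\mathsf p]Uy\}\le x^{\top}(m_n^{-1}\mathrm{Id}+Q[\mathsf p])^{-1}x .$$
Thus $\Psi(e;W,Q)\le v_n$, and so $v_n\to\infty$. It follows that $n_2/n\to0$ in probability and, by bounded convergence, $E(n/n_1)\to1$.

*Step 2: the risk of $\hat\Lambda_n$.* Fix a small $\epsilon>0$. Choose a listed polynomial with $\|\Lambda_*-\Lambda_0\|_{(r)}\le\epsilon\min(L,1)$, a rational $L_*\in[(1+\epsilon)L,(1+2\epsilon)L]$, and rational $\theta_*,\kappa_*$ within $\epsilon$ of $\theta,\kappa$. By (A.2), there is a rational $\phi$ such that $V=\phi V_{\Lambda_*,\theta_*,\kappa_*}$ satisfies
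$$V_{\Lambda,\theta,\kappa}\preceq V\preceq(1+C\epsilon)V_0$$
throughout $\mathcal P_\delta$ for $\delta\le\epsilon$, with $C$ independent of $\epsilon$. Lemmas A1(a) and A3 and (A.7) give
$$\hat{\mathcal R}_n(\delta)\le(1+C\epsilon)E(n/n_1)R_n+C_\epsilon\{1+(nR_n)^{1/2}\}/n .$$
This is $O(1/n)$ if $v_\infty<\infty$. If $v_\infty=\infty$, it gives $\limsup_n\hat{\mathcal R}_n(\delta)/R_n\le1+C\epsilon$.

*Step 3: the lower bound.* Let $\kappa=0$. Consider Poisson processes with mean $Z\Lambda$, where $Z$ is a gamma variable with mean 1 and variance $\theta$. Up to terms free of $\Lambda$, the log likelihood of a subject is
$$\sum_j\Delta_j\mathbb N\log\Delta_j\Lambda-\{\mathbb N(T_K)+1/\theta\}\log\{1+\theta\Lambda(T_K)\},$$
with the usual limit at $\theta=0$. The score in the direction $u$ is $u(T)^{\top}V_{\Lambda,\theta,0}^{-1}\{\mathbb N(T)-\Lambda(T)\}$. The Fisher information is therefore (3) with $\Lambda$ in place of $\Lambda_0$.

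Fix $\delta$ and $0<\epsilon<1/4$. By (A.2), there is a $\delta'\le\delta$ such that these processes belong to $\mathcal P_\delta$, and have information at most $(1+\epsilon)\mathcal I$, whenever $\|\Lambda-\Lambda_0\|_{(r)}\le L$ and $\|\Lambda'-\Lambda_0'\|_\infty\le\delta'$.

Let $0<L'\le L$ and $\eta>0$. Call a family $e$ of nonzero orthogonal elements of $\mathcal H_r$ *suitable* if
$$\sum\|e_k\|_{(r)}^2\le(1-2\epsilon)^2L'^2,\qquad \max_k\|e_k\|_{(r)}\le\eta L',$$
and if $\|h'\|_\infty\le\delta'$ for every $h$ in its span with $\|h\|_{(r)}\le L'$.

For such a family put $h_x=\sum x_ke_k$ and $\rho(x)=\|h_x\|_{(r)}/L'$. Orthogonality gives $|\nabla\rho|\le\eta$. For standard normal $x$, it also gives $E\rho^2\le(1-2\epsilon)^2$ and $\operatorname{var}(\rho^2)\le2\eta^2$.

Let $\psi$ be smooth, with values in $[0,1]$, equal to one on $[0,1-\epsilon]$ and to zero on $[1,\infty)$, and with $|\psi'|\le2/\epsilon$. Give $x$ the prior density
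$$\varpi(x)=c_0^{-1}\varphi(x)\psi\{\rho(x)\}^2,$$
where $\varphi$ is the standard normal density. Every $\Lambda_0+h_x$ in its support defines a member of $\mathcal P_\delta$. Chebyshev's inequality gives $c_0\ge1-2\eta^2/\epsilon^2$. For a unit vector $u$,
$$4\int(\partial_u\varpi^{1/2})^2=c_0^{-1}\int(-u^{\top}x\,\psi+2\psi'\partial_u\rho)^2\varphi\le c_0^{-1}(1+4\eta/\epsilon)^2 .$$
Fix $\eta=\eta(\epsilon)$ so that this is at most $1+\epsilon$.

Projection in $L_2(\mu)$ on $\{\Lambda_0+h_x:\rho(x)\le1\}$ does not increase the loss of an estimator. We may therefore take the estimator to be $\Lambda_0+h_{\hat x}$ with $\hat x$ bounded. We now apply the van Trees argument (Gill & Levit, 1995), as Golubev & Nussbaum (1990) did for regression. If $s$ is the gradient in $x$ of the joint log density of $x$ and the data, integration by parts gives $E\{(\hat x-x)s^{\top}\}=\mathrm{Id}$. Hence
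$$E(\hat x-x)(\hat x-x)^{\top}\succeq(Ess^{\top})^{-1}\succeq(1+\epsilon)^{-1}(\mathrm{Id}+n\mathcal I[e])^{-1}.$$
Every suitable family thus satisfies
$$\mathcal R_n^*(\delta)\ge(1+\epsilon)^{-1}\Psi(e;W,n\mathcal I). \tag{A.8}$$

If $v_\infty=\infty$, take $L'=L$. By (A.3), choose $m$ so that $\|h'\|_\infty\le\delta'$ whenever $h\in H_m$ and $\|h\|_{(r)}\le L$. Lemma A1(a) and (d) provide a family in $H_m\cap\mathcal H_r$ with $\sum\|e_k\|_{(r)}^2\le(1-2\epsilon)^2L^2$ and
$$\Psi(e;W,n\mathcal I)\ge(1-2\epsilon)^2R_n-A(m+1)/n.$$
Transform it to be orthogonal, and discard zero members. Then delete the members of norm greater than $\eta L$, of which there are at most $\eta^{-2}$. The resulting family is suitable, and by Lemma A1(d) the deletion costs at most $A\eta^{-2}/n$.

If $v_\infty<\infty$, take $L'$ so small that the derivative restriction is automatic. For any fixed family $e$ of nonzero orthogonal elements, $n^{-1/2}e$ is suitable for large $n$, and $n\Psi(n^{-1/2}e;W,n\mathcal I)=\Psi(e;W,\mathcal I)$.

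In both cases (A.8), followed by $\epsilon\to0$, gives $\liminf_n\mathcal R_n^*(\delta)/R_n\ge1$. Together with Step 2, this proves (b), and proves (a) when $v_\infty=\infty$.

*Step 4: the upper bound when $v_\infty<\infty$.* Apply the Gram–Schmidt process for $\mathcal I$ to a dense sequence in $\mathcal H_r$, discarding null vectors, to obtain $u_1,u_2,\ldots$. Taking $e=(cu_1,\dots,cu_p)$ in (A.4) and letting $c\to\infty$ shows that $\sum_kW(u_k)\le v_\infty$.

Put $h=\Lambda-\Lambda_0$ and $Z(u)=u(T)^{\top}V_0^{-1}\{\mathbb N(T)-\Lambda_0(T)\}$. Then $EZ(u)=\mathcal I(u,h)$. By (A.2) and $\mathcal I_T(h)\le A\delta^2$, we also have $EZ(u)^2\le(1+C\delta)\mathcal I(u)$.

Consider the estimator $\Lambda_0+\sum_{k\le p}\bar Z(u_k)u_k$, where the bar denotes the sample mean. Its integrated variance is at most $(1+C\delta)v_\infty/n$. The series $\sum_k\mathcal I(u_k,h)u_k$ converges to $h$ for $\mathcal I$, and hence for $W$. The integrated squared bias is therefore at most $\mathcal I(h)\sum_{k>p}W(u_k)$, which tends to zero uniformly on $\mathcal P_\delta$ as $p\to\infty$. Thus $\mathcal R_n^*(\delta)\le(1+C\delta)v_\infty/n$, and (a) follows.

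*Step 5: part (c).* Let $w$ be the density of the absolutely continuous part of $\mu$. Let $\chi\ge0$ be a nonzero smooth function supported in $(0,1)$, and put $\chi_k(t)=\chi(qt-k+1)$ for $1\le k\le q$. The Gram matrix of these functions for $W$ is diagonal, and $(P^{-1})_{kk}\ge1/P_{kk}$ for positive definite $P$. Scaling the family to infinity in (A.4), and omitting any null members, gives
$$v_\infty\ge\sum_k\frac{W(\chi_k)}{\mathcal I(\chi_k)}\ge\frac{\{\sum_kW(\chi_k)^{1/2}\}^2}{A\sum_kQ(\chi_k)}.$$
The numerator is at least $q(\int\sum_k\chi_kw^{1/2})^2$, and the integral tends to $\int\chi\int w^{1/2}>0$. At most two of the $\chi_k$ contribute to any one increment. Writing $\tau_j=T_j-T_{j-1}$, we obtain
$$\sum_kQ(\chi_k)\le Cq\,E\sum_j\min\{q\tau_j,(q\tau_j)^{-1}\}=o(q)$$
by dominated convergence. Hence $v_\infty=\infty$. $\square$

The last lemma is the calculation of Pinsker (1980) with variable weights.

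**Lemma A4.** *Let $w$ and $J$ be piecewise continuous and bounded away from zero on $[\sigma,1]$. As $n_*\to\infty$, $\Phi(\int_\sigma^1wh^2,\ n_*\int_\sigma^1Jh^2,\ L)$ is asymptotic to (5). This remains true if the families are required to vanish on $[0,\sigma]$.*

*Proof.* By Lemma A1(a), we may assume that $w$ and $J$ are step functions. By Lemma A1(d), at a cost of $O(1/n_*)$ we may require the functions and their first $r-1$ derivatives to vanish at $0$, $\sigma$, $1$ and the jumps. The space then splits into orthogonal blocks, and the block on $[0,\sigma]$ contributes nothing.

A block of length $b$ has a basis that is orthonormal in $L_2$ and orthogonal in $\mathcal H_r$, with squared norms $a_k\sim(\pi k/b)^{2r}$. This follows from the min–max principle by comparison with periodic boundary conditions.

Index all the basis functions by $i$, and let $w_i$ and $J_i$ be the corresponding values of $w$ and $J$. Let $c_i$ be the vector of $i$th coefficients of a family, and put $y_i=|c_i|^2$. Then $\sum a_iy_i\le L^2$, and
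$$\Psi=\sum_iw_ic_i^{\top}\Big(\mathrm{Id}+n_*\sum_lJ_lc_lc_l^{\top}\Big)^{-1}c_i\le\sum_i\frac{w_iy_i}{1+n_*J_iy_i}.$$
Equality holds for families made of multiples of distinct basis functions. The right side is concave in $y$, and is maximised by
$$y_i=(n_*J_i)^{-1}\{s^{-1}(w_i/a_i)^{1/2}-1\}_+,$$
with $s$ determined by $\sum a_iy_i=L^2$.

As $n_*\to\infty$ we have $s\to0$. Put $c=r\{\pi(r+1)n_*\}^{-1}\int_\sigma^1 w^{1+1/(2r)}/J$. Riemann sums show that the maximum is asymptotic to $cs^{-1/r}$ and that $L^2\sim cs^{-2-1/r}/(2r+1)$. Eliminating $s$ gives (5). $\square$

*Proof of Theorem 3.* It suffices to show that $R_n$ is asymptotic to (5). For $\kappa=0$, Theorem 2 then applies. For $\kappa>0$ in case (ii), the upper bound follows from Step 2 of its proof, and the lower bound follows because the class contains the one with $\kappa=0$.

Integrals below are over $[\sigma,1]$. Put $\omega(s,t)=g(s,t)/|\Lambda_0(t)-\Lambda_0(s)|$.

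*Case (i).* Formula (3) becomes
$$\mathcal I(h)=\int Jh^2-\iint h(s)h(t)\omega(s,t)\,ds\,dt .$$
Since $\int_{s<t}g(s,t)\,ds=w(t)-f_{\rm first}(t)$ and $f_{\rm last}\le w$, we have $J\ge w/\{\Lambda_0(1+\theta\Lambda_0)\}$ almost everywhere.

The kernel $\omega$ is bounded, so it defines a compact operator. For each $\epsilon>0$, therefore, $\mathcal I(h)$ lies between $(1\pm\epsilon)\int Jh^2$ on a subspace of finite codimension. Lemmas A1(a), A1(d) and A4 give the result.

*Case (ii).* Inverting (1) by the Sherman–Morrison formula shows that $\mathcal I_T(h)$ differs from $\sum_j(\Delta_jh)^2/\Delta_j\Lambda_0$ by at most $(\kappa+\theta M_0)\sum_j(\Delta_jh)^2\le CW_T(h)$. Thus
$$\mathcal I(h)=\int\frac{f_{\rm first}h^2}{\Lambda_0}+\iint_{s<t}\{h(t)-h(s)\}^2\omega(s,t)\,ds\,dt+O\Big(\int h^2\Big).$$
Fix small $\epsilon,\eta>0$, and put
$$b_1=n^{-(1+\epsilon)/(2r+1)},\qquad b_2=n^{-(1-\epsilon)/(2r+1)}.$$
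We split the double integral into three nonnegative parts according to $t-s$, and use $\omega\le C/|t-s|$.

For $t-s\le b_1$, use $\{h(t)-h(s)\}^2\le(t-s)\int_s^th'^2$. By the Sobolev interpolation inequality, this part is at most
$$Cb_1^2\int h'^2\le C\int h^2+Cb_1^{2r}\|h\|_{(r)}^2 .$$

For $b_1<t-s\le b_2$, the contribution is at most $C\log(b_2/b_1)\int h^2\le C\epsilon\log n\int h^2$.

The remaining part equals
$$\int\omega_nh^2-\iint_{|t-s|>b_2}h(s)h(t)\omega(s,t)\,ds\,dt,\qquad \omega_n(t)=\int_{|s-t|>b_2}\omega(s,t)\,ds .$$
The truncated kernel has squared Hilbert–Schmidt norm at most $C/b_2$, so at most $C/b_2$ of its eigenvalues exceed one in absolute value. The last double integral is therefore at most $\int h^2$ in absolute value on a subspace $H'$ of codimension at most $C/b_2$.

As $s\to t$, $|t-s|\,\omega(s,t)\to g(t,t)/\Lambda_0'(t)$ uniformly. Consequently $\omega_n/\log n\to(1-\epsilon)J$ uniformly on $[\sigma+\eta,1-\eta]$. On all of $[\sigma,1]$, this ratio lies between $(1-\epsilon)J/2-o(1)$ and $J+o(1)$.

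Let $J_-$ equal $(1-2\epsilon)J$ on $[\sigma+\eta,1-\eta]$ and $J/3$ elsewhere. For large $n$ and $h\in H'$ we obtain
$$\mathcal I(h)\ge\log n\int J_-h^2. \tag{A.9}$$
If $h\in H'$ also vanishes on $[0,\sigma+\eta]$, the term containing $f_{\rm first}$ is $O(\int h^2)$, and
$$\mathcal I(h)\le(1+C\epsilon)\log n\int Jh^2+Cb_1^{2r}\|h\|_{(r)}^2. \tag{A.10}$$

By Lemma A1(c) and (d), restricting to $H'$ and removing the last term of (A.10) change the relevant values of $\Phi$ by at most $C(b_2^{-1}+nb_1^{2r})/n$. This is $o\{(n\log n)^{-2r/(2r+1)}\}$.

Lemma A4 and (A.9) now bound $R_n$ above, asymptotically, by (5) with $J_-$ in place of $J$. Lemma A4 and (A.10) bound it below by (5) with $(1+C\epsilon)J$ in place of $J$ and $\sigma+\eta$ in place of $\sigma$. Letting $\epsilon$ and $\eta$ tend to zero completes the proof. $\square$
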